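# Exponential Peaking of the Output-Based Adaptive Distributed Observer for Multi-Sinusoidal Leaders over Switching Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang's output synchronization law rests on a distributed observer in which the followers learn the leader's system matrix and the observer gain by consensus. This observer converges exponentially over undirected jointly connected networks. We determine how large its transient can be for a neutrally stable leader, the passivity-based gain $L_0$, and zero initial conditions. We first bound the error of $N$ followers by $O(N^{9/2}e^{\gamma^*N})$, where $\gamma^*=FL_0/(8\mu_2)$, $F$ is the leader's output matrix, and $\mu_2$ is the consensus rate of the gain. We then show that this exponent is sharp whenever the leader has no constant mode. For each $\gamma<\gamma^*$, the error reaches a constant times $e^{\gamma N}$ on suitable networks whose dwell time and connectivity window depend on $\gamma$ but not on $N$. The controlled followers inherit this peak. The peak is polynomial in $N$ if the network is static or if the gain is symmetrized along each edge.

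## I. Introduction

Distributed observers are a standard tool of leader-following control. Each follower estimates the leader's state from its neighbors' data and then tracks its own estimate. For marginally stable dynamics, the underlying switched system was shown to be stable over undirected jointly connected networks in [2]. The adaptive distributed observer [3] lets the followers learn the leader's system matrix as well, and an observer of this kind was applied to uncertain nonlinear followers in [4]. That design exchanges full state estimates. Huang [1] needs only output estimates, because he uses an observer from [5] that also propagates the observer gain by consensus. It converges for any number of followers and any positive consensus rates.

Later work has mostly concerned the range of stability. Exponentially unstable leaders are admitted in [6], with a gain that depends on the network. The stability of a related observer under switching is examined in [7]. Transient amplification is an older topic, going back to the peaking phenomenon [8]. The closest results known to us are [9], [10], where amplification exponential in $N$ is found in platoons with permanently asymmetric coupling. They do not apply to [1], where the network is undirected and the limiting error system is nonexpansive. We know of no earlier lower bound on the transient of this observer.

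This paper asks whether the convergence theorems of [1] can be supplemented by a transient bound polynomial in $N$. They cannot. For a neutrally stable leader, the passivity-based gain, and zero initial conditions, we obtain three results.

First, the peak error is at most $O(N^{9/2}e^{\gamma^*N})$ with $\gamma^*=FL_0/(8\mu_2)$. Second, if the leader has no constant mode, no smaller exponent is valid for all the networks allowed in [1]. Both statements extend to followers that start with a fraction $b\in(0,1)$ of the correct gain, with the exponent multiplied by $b\ln b-b+1$. Third, the exponential factor disappears on static networks. It also disappears after a modification of the observer that requires no additional communication.

The upper bound uses the standard entropy estimate for diffusion. The lower bound runs two followers as a heat engine, with the gain estimates in the role of temperatures. It borrows the idea of steering a vector by repeated projections [11], and a critical-value argument of the kind used for equations $f(x)=g(y)$ [12].

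Section II formulates the problem. Section III proves the upper bounds, Section IV constructs the networks that attain the exponent, and Section V concludes.

**Notation.** $\|\cdot\|$ is the Euclidean norm, $\mathrm{col}(\cdot)$ stacks vectors, and $\mathbf 1$ is the vector of ones. We write $\varphi(x)=x\ln x-x+1$, with $\varphi(0)=1$. The constant $1$ counts as a Hurwitz polynomial.

## II. Problem Formulation

The leader is
$$\dot v_0=Sv_0,\qquad y_0=Fv_0,\qquad v_0\in\mathbb R^n,\quad y_0\in\mathbb R. \tag{1}$$
It is node $0$ of a switching graph whose other nodes are the followers $1,\dots,N$. Let $\mathcal N_i(t)$ be the neighbor set of follower $i$. The observer of [1] is
$$
\begin{aligned}
\dot v_i&=S_iv_i+L_i\sum_{j\in\mathcal N_i(t)}F(v_j-v_i),\\
\dot S_i&=\mu_1\sum_{j\in\mathcal N_i(t)}(S_j-S_i),\qquad
\dot L_i=\mu_2\sum_{j\in\mathcal N_i(t)}(L_j-L_i),
\end{aligned}\tag{2}
$$
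where $S_0=S$, $L_0$ is a constant gain, and $\mu_1,\mu_2>0$.

**Assumption 1.** The pair $(F,S)$ is observable, and $L_0=RF^T$ for some $R=R^T>0$ with $SR+RS^T=0$.

**Assumption 2.** Edges between followers are undirected. The graph is constant between consecutive instants $0=t_0<t_1<\cdots$, which are at least $\tau$ apart. A subsequence of these instants divides $[0,\infty)$ into windows of length less than $\nu$. The union graph of each window contains a spanning tree rooted at node $0$.

**Remark 1.** This is the neutrally stable case of [1], with the scalar factor of the gain absorbed in $R$. In [1, Remark 1], the identity for $R$ is printed with $S$ and $S^T$ interchanged. The form above is the one that makes the gain dissipative. By [1, Lemma 1], which restates [5, Theorem 4.7], the errors $v_i-v_0$, $S_i-S$ and $L_i-L_0$ tend to zero exponentially.

We use the initial conditions
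$$v_i(0)=0,\qquad S_i(0)=0,\qquad L_i(0)=bL_0,\qquad i=1,\dots,N, \tag{3}$$
where $b\in[0,1]$. The case $b=0$ describes followers that initially know nothing about the leader.

**Problem 1.** Fix the leader, its initial state, the gains and $b$. Let $P_N(\tau,\nu)$ be the supremum of $|Fv_i(t)-y_0(t)|$ over all $i$, all $t\ge0$, and all networks with $N$ followers that satisfy Assumption 2. Find the growth of $P_N(\tau,\nu)$ with $N$.

Put
$$\ell=FL_0,\qquad \kappa=\frac{\ell}{\mu_2},\qquad \gamma^*=\frac{\kappa\,\varphi(b)}{8}. \tag{4}$$
The change of coordinates $v\mapsto\sqrt\ell R^{-1/2}v$ preserves the outputs and the form of (1)–(3). We may therefore assume that
$$S^T=-S,\qquad \|F\|=1,\qquad L_0=\ell F^T.$$
By (3), $S_i=\alpha_iS$ and $L_i=\beta_iL_0$, where $\alpha_0=\beta_0=1$ and
$$\dot\alpha_i=\mu_1\sum_{j\in\mathcal N_i}(\alpha_j-\alpha_i),\qquad 
\dot\beta_i=\mu_2\sum_{j\in\mathcal N_i}(\beta_j-\beta_i), \tag{5}$$
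$$\dot v_i=\alpha_iSv_i+\ell\beta_iF^TF\sum_{j\in\mathcal N_i}(v_j-v_i). \tag{6}$$
The followers start from $\alpha_i=0$ and $\beta_i=b$. Hence $\alpha_i\in[0,1]$ and $\beta_i\in[b,1]$ at all times.

## III. An Upper Bound on the Peak

Let $e_i=v_i-v_0$. The vectors $e$, $\alpha$ and $\beta$ stack the corresponding variables of the followers. We begin with a crude form of the familiar polynomial bound for symmetric averaging (compare [13]).

**Lemma 1.** Under Assumption 2, the integrals of $\|\mathbf 1-\alpha\|$ and $\|\mathbf 1-\beta\|$ over $[0,\infty)$ are $O(N^{9/2})$. The constants depend only on $\tau$, $\nu$ and, respectively, $\mu_1$ or $\mu_2$.

*Proof.* Each vector solves $\dot x=-\mu H(t)x$ with $\|x(0)\|\le\sqrt N$. Here $H$ is the graph Laplacian without the leader's row and column, so $0\le H\le2NI$.

Consider a window starting at time $s$, and let $E=\int x^THx\,dt$ over this window. On the window, the Cauchy–Schwarz inequality gives
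$$\|x(t)-x(s)\|\le\mu\sqrt{2N\nu E}.$$
Each edge of some spanning tree is active for time at least $\tau$. Summing along the paths to the root shows that $\int H\,dt\ge\tau N^{-2}I$. The triangle inequality in $L^2$ now gives
$$\frac{\sqrt\tau}{N}\|x(s)\|\le\Big(\int x(s)^TH(t)x(s)\,dt\Big)^{1/2}\le(1+2\mu\nu N)\sqrt E .$$
The function $\|x\|^2$ is nonincreasing and drops by $2\mu E$ over the window. Thus each window multiplies $\|x\|$ by at most $1-cN^{-4}$, for some $c=c(\mu,\tau,\nu)>0$. Summing the geometric series proves the lemma. $\square$

The next lemma bounds the amplification by the relative entropy $\mathcal E(t)=\sum_{i=1}^N\varphi(\beta_i(t))$.

**Lemma 2.** Under Assumptions 1 and 2, for $t\ge s\ge0$,
$$\|e(t)\|\le e^{\kappa\mathcal E(s)/8}\Big(\|e(s)\|+\|S\|\,\|v_0(0)\|\int_s^\infty\|\mathbf 1-\alpha\|\Big). \tag{7}$$

*Proof.* With $z_i=Fe_i$ and $z_0=0$,
$$\dot e_i=\alpha_iSe_i+\ell\beta_iF^T\sum_{j\in\mathcal N_i}(z_j-z_i)-(1-\alpha_i)Sv_0 .$$
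Consider the derivative of $\|e\|^2/2$. The terms $\alpha_iSe_i$ contribute zero, and an edge from the leader contributes $-\ell\beta_iz_i^2\le0$. An edge $\{i,j\}$ between followers contributes $\ell$ times
$$-\frac{\beta_i+\beta_j}{2}(z_i-z_j)^2-\frac{\beta_i-\beta_j}{2}(z_i-z_j)(z_i+z_j)
\le\frac{(\beta_i-\beta_j)^2}{8(\beta_i+\beta_j)}(z_i+z_j)^2, \tag{8}$$
where $0/0$ means $0$. Let $\Gamma$ be the sum of $(\beta_i-\beta_j)^2/(\beta_i+\beta_j)$ over the active follower edges. Since $(z_i+z_j)^2\le2\|e\|^2$, almost everywhere
$$\frac{d}{dt}\|e\|\le\frac{\ell\Gamma}{4}\|e\|+\|S\|\,\|v_0(0)\|\,\|\mathbf 1-\alpha\|. \tag{9}$$

Suppose that all $\beta_i$ are positive. The leader's edges make nonpositive contributions to $\dot{\mathcal E}$. Since the logarithmic mean does not exceed the arithmetic mean,
$$\dot{\mathcal E}\le-\mu_2\sum_{\{i,j\}}(\beta_i-\beta_j)\ln\frac{\beta_i}{\beta_j}\le-2\mu_2\Gamma .$$
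Hence $\int_s^\infty\Gamma\le\mathcal E(s)/(2\mu_2)$. If some $\beta_i$ vanish, apply this bound to $\delta+(1-\delta)\beta_i$, which also solves (5), and let $\delta\downarrow0$ using Fatou's lemma. Gronwall's inequality applied to (9) gives (7). $\square$

**Theorem 1.** Under Assumptions 1 and 2, the solution of (1)–(3) satisfies
$$\sup_{t\ge0}\|e(t)\|\le CN^{9/2}e^{\gamma^*N}.$$
The constant $C$ is independent of $N$, $b$ and $\mu_2$, and depends on the network only through $\tau$ and $\nu$. The same bound holds for $P_N(\tau,\nu)$.

*Proof.* Take $s=0$ in (7). We have $\mathcal E(0)=N\varphi(b)$ and $\|e(0)\|=\sqrt N\|v_0(0)\|$, and Lemma 1 bounds the integral. $\square$

**Corollary 1.** Under the hypotheses of Theorem 1, $\sup_t\|e(t)\|=O(N^{9/2})$ in each of the following cases:

1. The graph is static.
2. The first equation of (2) is replaced by
$$\dot v_i=S_iv_i+\sum_{j\in\mathcal N_i(t)}\tfrac12(L_i+L_j)F(v_j-v_i). \tag{10}$$

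*Proof.* In case 2, every edge makes a nonpositive contribution to the derivative of $\|e\|^2$. Thus (9) holds with $\Gamma=0$, and Lemma 1 applies.

In case 1, $\dot\beta=\mu_2(1-b)e^{-\mu_2Ht}H\mathbf 1$ is entrywise nonnegative, and $\beta_i>0$ for $t>0$. Let $W=\sum_{i\ge1}\|v_i\|^2/\beta_i$. By (6), $\|v_i(t)\|=O(t\beta_i(t))$ as $t\downarrow0$, so $W(0+)=0$. Moreover,
$$\dot W\le2\ell\sum_{i:\,0\in\mathcal N_i}Fv_i\,(y_0-Fv_i)\le\tfrac12\ell N\|v_0(0)\|^2 .$$
By Lemma 1, there is a time $T=O(N^{9/2})$ with $\|\mathbf 1-\beta(T)\|\le1$. On $[0,T]$, the bound on $W$ gives $\|e\|=O(N^{11/4})$. Since $\varphi(x)\le(1-x)^2$, we have $\mathcal E(T)\le1$. Applying (7) with $s=T$ completes the proof. $\square$

**Remark 2.** Equation (10) uses only data that (2) already transmits. For the state-based observer in [1, Remark 2], started from zero, the maximum principle gives $\|v_i\|\le\|v_0\|$. The peak found below therefore needs output coupling, gain consensus and switching together.

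## IV. Networks That Attain the Exponent

Throughout this section, Assumption 1 holds, $b<1$, and we impose one more condition.

**Assumption 3.** $S$ is nonsingular and $v_0(0)\ne0$.

The matrix $e^{St}$ then rotates $d=n/2$ orthogonal planes. By observability, their frequencies $0<\omega_1<\dots<\omega_d$ are distinct, and $F$ is nonzero on each plane. Let $\mathcal T$ be the torus obtained as the closure of $\{e^{St}:t\in\mathbb R\}$, and let
$$\mathcal O=\{gF^T:g\in\mathcal T\}.$$
The set $\mathcal O$ is compact and connected, and $Fe^{St}v$ has time average zero. Hence, for every $v$,
$$\{u^Tv:u\in\mathcal O\}\ \text{is an interval containing } 0 \text{ and } Fv. \tag{11}$$

We first study (1), (5) and (6) with $K+2$ followers. A *state* $\xi$ lists $v_0$ and all $(\alpha_i,\beta_i,v_i)$. A *schedule* is a finite sequence of graphs with at most one edge each, every graph being held for a positive time.

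Write $\xi\rightsquigarrow\xi'$ if schedules can bring $\xi$ arbitrarily close to $\xi'$. The set of such $\xi'$ is closed. The relation is transitive, because the endpoint of a schedule depends continuously on the initial state. We reserve follower $K+2$ as a *spare*.

**Lemma 3.** Suppose that the spare has $\alpha_{K+2}=0$ in the state $\xi$. Then $\xi\rightsquigarrow\xi'$ if $\xi'$ results from either of the following operations.

1. *Rotation.* Replace each $v_i$, including $v_0$, by $g_iv_i$, with arbitrary $g_i\in\mathcal T$.
2. *Contact.* Choose an edge $\{i,j\}$ that avoids the spare, and choose $u_i,u_j\in\mathcal O$. For any length of time, run (5) with this single edge, together with
$$\dot v_i=\ell\beta_iu_i(u_j^Tv_j-u_i^Tv_i) \tag{12}$$
for each endpoint $i\neq0$. All other vectors, including $v_0$, stay constant.

*Proof.* Let $\mathbb K$ be the countable field $\mathbb Q(\omega_1,\dots,\omega_d)$. Briefly connect each follower with $\alpha_i=1$ to the spare, so that all followers have $\alpha_i<1$. Then connect the followers to the leader one at a time. During its connection, $\alpha_i$ increases strictly and continuously. The durations can therefore be chosen arbitrarily short and such that $\alpha_0,\dots,\alpha_{K+2}$ become linearly independent over $\mathbb K$.

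Now use the empty graph, which multiplies $v_i$ by $e^{\alpha_iSt}$. An integer relation $\sum_i\alpha_i(m_i^T\omega)=0$, with $m_i\in\mathbb Z^d$, forces $m_i^T\omega=0$ for every $i$. By Kronecker's theorem, the tuples $(e^{\alpha_iSt})_i$ with $t>0$ are dense in $\mathcal T^{K+3}$. Letting the initial connection times tend to zero gives operation 1.

For operation 2, write $u_i=g_i^TF^T$ and $u_j=g_j^TF^T$, and put $g_l=I$ for the other nodes. Divide the duration into pieces of length at most $\delta$. On a piece starting at time $s$, rotate by the $g_l$, run the true system with the chosen edge, and then rotate by the inverses of
$$G_l(t)=\exp\Big(S\int_s^t\alpha_l\Big)g_l .$$
During the piece, the variables $G_l^{-1}v_l$ obey the contact equations with $u_i$ replaced by $G_i^TF^T=u_i+O(\delta)$, and likewise for $j$. Let $\delta\to0$. $\square$

By (11), any contact can be made *silent* by choosing $u_i^Tv_i=u_j^Tv_j=0$. A silent contact changes only $\alpha$ and $\beta$.

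A contact between two followers conserves $\beta_i+\beta_j$. If $\beta_i-\beta_j>2q>0$, it can be stopped when $\beta_i$ has fallen by exactly $q$. We then say that *$i$ gives $q$ to $j$*. A contact with the leader can raise $\beta_i$ to any larger value below $1$.

Followers 1 and 2 will hold the growing signal, and we call them the *carriers*. Put $x=\mathrm{col}(v_1,v_2)$. If $\beta_1=\beta_2>0$, their contact equation is
$$\dot x=-\ell\beta_1ww^Tx,\qquad w\in\mathcal W:=\{\mathrm{col}(u_1,-u_2):u_1,u_2\in\mathcal O\}.$$
As its duration tends to infinity, this contact applies the orthogonal projection $\Pi_w$ onto $w^\perp$. These projections can turn $x$ in any direction with arbitrarily small loss.

**Lemma 4.** If $x,x'\in\mathbb R^{2n}$ have the same norm, then $x'$ is a limit of vectors $\Pi_{w_m}\cdots\Pi_{w_1}x$ with $m\geq 0$ and $w_1,\dots,w_m\in\mathcal W$.

*Proof.* Assume $\|x'\|=1$, and define $\psi(x)=\sup_\Phi x'^T\Phi x$, where $\Phi$ ranges over these products. The function $\psi$ is Lipschitz and positively homogeneous. It satisfies $\psi(x')=1$ and $\psi(\Pi_wx)\le\psi(x)$. Since every $\Phi$ is nonexpansive, it suffices to prove that $\psi(x)=\|x\|$.

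Let $\psi$ be differentiable at $x=\mathrm{col}(x_1,x_2)$, with gradient $\mathrm{col}(x_1^*,x_2^*)$. If $w\in\mathcal W$ is orthogonal to $x$, then
$$\psi(x)=\psi(\Pi_w(x+\lambda w))\le\psi(x+\lambda w)\qquad\text{for all }\lambda\in\mathbb R.$$
Thus $w$ is also orthogonal to the gradient.

The Lie algebra of $\mathcal T$ is a rational subspace of $\mathbb R^d$ containing $\omega$. It therefore contains an integer vector with entries $0<p_1<\dots<p_d=p$. Let $g(t)\in\mathcal T$ rotate the $l$th plane through the angle $p_lt$. Define Laurent polynomials of degree at most $p$, without constant term, by
$$Y_i(e^{\mathrm it})=Fg(t)x_i,\qquad Y_i^*(e^{\mathrm it})=Fg(t)x_i^* .$$
The map $x_i\mapsto Y_i$ is a linear bijection onto the real trigonometric polynomials with frequencies $p_1,\dots,p_d$. The preceding paragraph shows that, for $|z|=|\zeta|=1$,
$$Y_1(z)=Y_2(\zeta)\quad\Longrightarrow\quad Y_1^*(z)=Y_2^*(\zeta). \tag{13}$$

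Let $C_i$ be the set of critical values of $Y_i$ on $\mathbb C\setminus\{0\}$. For almost every $x$, both $Y_i$ have degree exactly $p$, and $C_1\cap C_2=\emptyset$. Indeed, the product of $Y_1(z)-Y_2(\zeta)$ over all pairs of critical points, counted with multiplicity, is a rational function of $x$. It is nonzero when $Y_1=z^p+z^{-p}$ and $Y_2=2Y_1$. Fix such a generic point of differentiability.

On the unit circle, both $Y_i$ take all real values near zero. Near a common noncritical value, (13) shows that the local inverses through points of the circle define the same holomorphic germ
$$\Psi=Y_1^*\circ Y_1^{-1}=Y_2^*\circ Y_2^{-1}.$$
Each $Y_i$ is a finite covering over $\mathbb C\setminus C_i$. Hence $\Psi$ continues along every path avoiding $C_1$, and also along every path avoiding $C_2$. Since these sets are disjoint, no branch of $\Psi$ is singular at any point of $C_1\cup C_2$. By the monodromy theorem, $\Psi$ is entire, and $Y_i^*=\Psi\circ Y_i$ on $\mathbb C\setminus\{0\}$.

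The degrees give $|Y_1^*|\le C(1+|Y_1|)$, so $\Psi$ is affine by Liouville's theorem. The absence of constant terms makes it linear. Thus $\nabla\psi(x)$ is parallel to $x$ almost everywhere. By homogeneity, the locally Lipschitz function $\psi(x)/\|x\|$ has zero gradient almost everywhere on the connected set $\mathbb R^{2n}\setminus\{0\}$. It is therefore constant, and its value at $x'$ is $1$. $\square$

We next turn differences in $\beta$ into growth of $\|x\|$. Choose integers $J>k\ge7$, and set
$$h=\frac{1-b}{J+1},\qquad b_j=b+jh,\qquad q=\frac h{2k}.$$
Take $J$ large enough that
$$\kappa kh\le\frac1{2k}. \tag{14}$$
A *cell of level $j$* is an auxiliary follower whose $\beta$-value is either $b_j$ (*empty*) or $b_j+q$ (*full*).

**Lemma 5.** Let $k\le j<J$. Suppose that $x\ne0$, $\beta_1=\beta_2=b_j+h/2$, and the spare has $\alpha_{K+2}=0$. Suppose also that $2k^2$ full cells of level $j+1$ and $2k^2$ empty cells of level $j$ are available. Then, in the sense of $\rightsquigarrow$, one can empty the former cells, fill the latter, restore $\beta_1$ and $\beta_2$, and increase $\ln\|x\|$ by at least
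$$\Big(1-\frac6k\Big)\frac{\kappa kh^2}{8b_{j+1}}. \tag{15}$$
All $v_i$ with $i\ne1,2$ are unchanged, as are all followers not involved.

*Proof.* By Lemma 4, first arrange that $v_1=v_2=aF^T$, where $2a^2=\|x\|^2$. Then perform the following steps.

1. Let $k-2$ full upper cells each give $q$ to carrier 1. Let carrier 2 give $q$ to each of $k-2$ empty lower cells. Now $\beta_1=b_{j+1}-2q$ and $\beta_2=b_j+2q$.
2. Repeat the following $2k^2-k+2$ times. A full upper cell gives $q$ to carrier 1, carrier 1 gives $q$ to carrier 2, and carrier 2 gives $q$ to an empty lower cell.
3. Equalize the carriers by a contact whose duration tends to infinity.

Each transfer starts with a difference of at least $3q$, so it is possible. The final $\beta$-values are as claimed. We make all these contacts silent, except those between the carriers in step 2.

During these remaining contacts, let $\eta=(\beta_1-\beta_2)/(\beta_1+\beta_2)$. Let $Q$ be the cumulative amount transferred in them, so that $\dot Q=\mu_2(\beta_1-\beta_2)$. We have $h-5q\le\beta_1-\beta_2\le h$ and $2kh\le\beta_1+\beta_2\le2b_{j+1}$. Therefore
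$$\Big(1-\frac5{2k}\Big)\frac{h}{2b_{j+1}}\le\eta\le\frac1{2k},\qquad 
\Big(1-\frac1{2k}\Big)kh\le Q_{\rm final}\le kh. \tag{16}$$

We select outputs that give equality in (8). With $Z=(1-1/k)a$, these are
$$u_1^Tv_1=(1-\eta/2)Z,\qquad u_2^Tv_2=(1+\eta/2)Z. \tag{17}$$
More precisely, divide the contacts into pieces of length at most $\delta$, and impose (17) at the start of each piece. It then holds throughout with error $O(\delta)$.

This choice remains possible for small $\delta$. As long as it has been made, (12) gives $\|\dot v_i\|\le\kappa a\dot Q+O(\delta)$. By (14) and (16),
$$Fv_i\ge\Big(1-\frac1{2k}\Big)a-O(\delta).$$
Both values in (17) lie in $[0,(1-3/(4k))a]$, so (11) supplies the next $u_1$ and $u_2$.

Substituting (17) in (12) gives
$$\frac d{dt}\|x\|^2=2\ell\,(\eta Z)\,\frac{(\beta_1-\beta_2)Z}{2}+O(\delta)=\kappa Z^2\eta\,\dot Q+O(\delta).$$
Pass to a convergent subsequence of endpoints as $\delta\to0$. In the limit, $\|x\|^2$ is multiplied by $1+\sigma$, where
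$$\sigma=\frac\kappa2\Big(1-\frac1k\Big)^2\int\eta\,dQ\le\frac1k .$$
Finally, $\frac12\ln(1+\sigma)\ge\frac12(1-\frac1{2k})\sigma$. Together with (16), this gives (15). $\square$

We call the operation of Lemma 5 a *stroke at level $j$*. The next lemma combines strokes so as to use almost all of the available entropy.

Fix $\rho\ge1$ and a real Hurwitz polynomial $\chi$, and let $c_\chi=\frac12\min_{\omega\in\mathbb R}|\chi(\mathrm i\omega)|>0$. Let $\mathcal X_K$ be the compact set of states such that:

- $\|x\|=1$, and $\|v_i\|\le\rho$ for all $i\ne1,2$, including $i=0$;
- $(\alpha_i,\beta_i)\in[0,1]\times[b,1]$ for $i=1,2$;
- $(\alpha_i,\beta_i)=(0,b)$ for $i\ge3$.

**Lemma 6.** Let $0<\gamma<\gamma^*$. There exist $K$, a number $\delta\in(0,1/2]$, and a finite list of schedules with the following property. From any state within $\delta$ of $\mathcal X_K$ in the maximum norm, some schedule in the list ends with
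$$\|x\|>2e^{\gamma K},\qquad \|v_i\|<\tfrac14\|x\|\ \ (i\ne1,2),\qquad |F\chi(\alpha_1S)v_1|>c_\chi\|x\|. \tag{18}$$

*Proof.* Start from a state in $\mathcal X_K$. Until the final paragraph, every contact outside a stroke is silent. Fix a positive integer $M$. By contacts with the leader, prepare $2k^2M$ empty cells at each level $k,\dots,J$.

A *round* uses a new batch of $kM$ followers. For $l=k,\dots,J-1$ in turn, it performs these steps.

1. Fill all cells of level $J$ from the leader.
2. For $j=J-1,J-2,\dots,l$, bring both carriers to the value $b_j+h/2$ and perform $M$ strokes at level $j$.
3. Empty the cells of level $l$ into the batch, giving each member $2k$ portions of size $q$.

Step 3 raises each member of the batch by $h$, to $b+(l-k+1)h\le b_l-h$. Its transfers are therefore possible. Afterwards all cells are empty again.

To position a carrier in step 2, raise its $\beta$-value using the leader, or lower it using unused followers. One unused follower can multiply $\beta_i-b$ by any factor in $(1/2,1)$. Since $2^J>J+1$, at most $J$ are needed per carrier and positioning. A round thus uses at most $kM+2J^3$ new followers.

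Each round contains $(j-k+1)M$ strokes at level $j$. By (15), it increases $\ln\|x\|$ by at least
$$\Big(1-\frac6k\Big)\frac{\kappa kM}{8}\,\Sigma,\qquad 
\Sigma=\sum_{j=k}^{J-1}\frac{b_{j+1}-b-kh}{b_{j+1}}\,h. \tag{19}$$
For fixed $k$, the terms containing $kh$ contribute $O(h\ln J)$ to $\Sigma$. Hence, as $J\to\infty$,
$$\Sigma\longrightarrow\int_b^1\frac{t-b}{t}\,dt=\varphi(b).$$

Counting the spare and the cells, $m$ rounds can be performed with
$$K=1+2k^2MJ+m(kM+2J^3).$$
Choose $k$, $J$, $M$ and $m$ large, in this order. By (19), the total increase of $\ln\|x\|$ then exceeds $\gamma K+\ln(4\rho)$. The other vectors $v_i$ are unchanged, so the first two inequalities in (18) hold.

After the last stroke, $\alpha_1=\alpha_2$ and $\beta_1=\beta_2>0$. Further contacts between the carriers preserve these values. By Lemma 4, we can make $v_2=0$ and $v_1$ parallel to $\chi(\alpha_1S)^TF^T$ without changing $\|x\|$. The matrix $\chi(\alpha_1S)$ is normal, so $\|F\chi(\alpha_1S)\|\ge2c_\chi$. This gives the third inequality.

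Since (18) is an open condition, an actual schedule achieves it. The same schedule works on a neighborhood of the initial state. Finitely many such neighborhoods cover $\mathcal X_K$, and hence cover a $\delta$-neighborhood of it. $\square$

We can now prove the lower bound.

**Theorem 2.** Suppose that Assumptions 1 and 3 hold. Let $\mu_1,\mu_2>0$, $b\in[0,1)$ and $0<\gamma<\gamma^*$, and let $\chi$ be a real Hurwitz polynomial. There exist $\tau,\nu,c>0$, independent of $N$, with the following property. For every sufficiently large $N$, some network satisfying Assumption 2 makes the solution of (1)–(3) obey
$$\sup_{t\ge0}|F\chi(S_1(t))v_1(t)|\ge ce^{\gamma N}. \tag{20}$$
Every graph of this network is empty, a single edge, or the path $0,1,\dots,N$. Consequently,
$$\sup_{\nu>\tau>0}\ \liminf_{N\to\infty}\frac{\ln P_N(\tau,\nu)}N
=\sup_{\nu>\tau>0}\ \limsup_{N\to\infty}\frac{\ln P_N(\tau,\nu)}N
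=\frac{FL_0}{8\mu_2}\,\varphi(b). \tag{21}$$

*Proof.* Begin by connecting only follower 1 to the leader, until a time when $v_1\ne0$. Such a time exists, because otherwise (6) would force $y_0\equiv0$. Let $A>0$ be the value of $\|x\|$ at this time. Apply Lemma 6 with $\rho=\max\{1,\|v_0(0)\|/A\}$.

Choose $\tau>0$ smaller than the length of this initial connection and smaller than every duration in the finite list. Require also that
$$e^{4\ell\tau}-1\le\frac1{10},\qquad \tau<\frac{\delta}{4\max\{\mu_1,\mu_2\}}. \tag{22}$$

The network proceeds in stages. Let $p$ be the largest follower index used so far in a schedule, with $p=2$ initially. At the start of each stage we maintain
$$\|v_i\|\le\rho\|x\|\ \ (i\ne1,2),\qquad 
\max\{\alpha_i,\beta_i-b\}\le\delta^{\,i-p}\ \ (i>p). \tag{23}$$
These conditions hold after the initial connection.

The dynamics are linear in $(v_0,\dots,v_N)$. After these vectors are divided by $\|x\|$, condition (23) places the subsystem on the nodes $0,1,2,p+1,\dots,p+K$ within $\delta$ of $\mathcal X_K$. A stage runs the corresponding schedule from Lemma 6 and then activates the whole path for time $\tau$.

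We check the first part of (23). Let $A'$ be the value of $\|x\|$ at the end of the schedule. The leader and the scheduled noncarriers then have norms below $A'/4$. Each remaining follower keeps its norm during the schedule. The construction in Lemma 6 multiplies $\|x\|$ by more than $4\rho e^{\gamma K}$, and we include this strict inequality when selecting the finite list. By (23), the remaining followers therefore also have norms below $A'/4$.

On the path, each $\|v_i\|$ changes at rate at most $4\ell\max_j\|v_j\|$. By (22), it changes by at most $A'/10$. At the end of the stage, $\|x\|\ge A'/2$, and every other vector has norm below $A'/2$. This restores the first part of (23). It also shows that the stage multiplies $\|x\|$ by at least $e^{\gamma K}$.

For the second part, let $p'=p+K$. Before the path is activated, $\delta^{\,p'-i}\alpha_i\le\delta^K\le1/2$ for all $i>p'$. As long as these quantities are at most $1$, and since $\alpha_{p'}\le1$, equation (5) gives
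$$\delta^{\,p'-i}\dot\alpha_i\le\frac{2\mu_1}{\delta}.$$
By (22), they remain below $1$. The same argument applies to $\beta_i-b$. Thus (23) holds with $p'$ in place of $p$.

Perform $m=\lfloor(N-2)/K\rfloor$ stages. At the end of the last schedule, (18) gives
$$|F\chi(S_1)v_1|\ge c_\chi Ae^{\gamma Km}\ge c_\chi Ae^{-\gamma(K+2)}e^{\gamma N}.$$
Afterwards, alternate the empty graph and the path, each for time $\tau$. Every stage contains the path, and the stage lengths are bounded independently of $N$. Hence Assumption 2 holds with a fixed $\nu$, which proves (20).

Since $y_0$ is bounded, (20) with $\chi=1$ and Theorem 1 give (21). $\square$

For example, take $y_0=\sin t$, $S=\begin{bmatrix}0&1\\-1&0\end{bmatrix}$, $F=[1\ \ 0]$, $L_0=F^T$ and $\mu_1=\mu_2=1$. From zero initial conditions, the worst-case exponent (21) is exactly $1/8$.

We finally return to the controlled followers of [1],
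$$y_i^{(r_i)}+f_i^T(x_i,t)\theta_i=u_i+d_i,\qquad x_i=\mathrm{col}(y_i,\dots,y_i^{(r_i-1)}),\qquad |d_i|\le D_i .$$
Both control laws of [1] use a Hurwitz polynomial $\chi_i$ of degree $r_i-1$ and the variable
$$s_i=\chi_i(d/dt)\,y_i-F\chi_i(S_i)v_i. \tag{24}$$
The disturbance rejection law yields
$$\dot s_i=f_i^T\tilde\theta_i+d_i-\hat D_i\,\mathrm{sgn}(s_i)-k_is_i,\qquad 
\dot{\tilde\theta}_i=-\Lambda_i^{-1}f_is_i,\qquad \dot{\hat D}_i=|s_i|,$$
where $k_i>0$ and $\Lambda_i>0$. The disturbance-free law omits $d_i$ and $\hat D_i$.

**Corollary 2.** Under the hypotheses of Theorem 2, fix the plant, controller and initial data of follower 1 as in Theorem 1 or Theorem 2 of [1]. On the networks obtained with $\chi=\chi_1$, there is $c'>0$ such that, for all large $N$,
$$\sup_{t\ge0}\ \max_{0\le l<r_1}|y_1^{(l)}(t)-y_0^{(l)}(t)|\ge c'e^{\gamma N}.$$
On every network satisfying Assumption 2, this quantity is $O(N^{9/2}e^{\gamma^*N})$.

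*Proof.* As in [1], the function $s_1^2+\tilde\theta_1^T\Lambda_1\tilde\theta_1+(\hat D_1-D_1)^2$ has derivative $2(s_1d_1-D_1|s_1|-k_1s_1^2)\le0$ almost everywhere. In the disturbance-free case, omit the terms involving $d_1$, $D_1$ and $\hat D_1$. Thus $s_1$ is bounded independently of $N$ and of the network.

The observer does not depend on the plant states, and the derivatives of $y_0$ are bounded. The lower bound therefore follows from (20) and (24). For the upper bound, regard (24) as a stable linear equation for $y_1$ and bound its input by Theorem 1. $\square$

**Remark 3.** Theorem 2 is a worst-case result, and its networks are timed to the phases of the estimates. The constants $\tau$, $\nu$ and $c$ come from compactness and depend on $\gamma$, $b$, $\chi$, the leader and the gains. We do not determine the exponent for a prescribed pair $(\tau,\nu)$. Some restriction such as Assumption 3 is needed: if $n=1$ and $S=0$, every estimate stays between $0$ and $v_0$.

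## V. Conclusion

For neutrally stable leaders without a constant mode, we have found the exact worst-case peaking exponent of the observer in [1], with the passivity-based gain and the initial conditions (3). From zero initial conditions it equals $FL_0/(8\mu_2)$. No choice of $R$, $\mu_1$ and $\mu_2$ independent of $N$ therefore gives a polynomial transient bound on all admissible networks. Such a bound is recovered by taking $\mu_2$ proportional to $N$, or by using the symmetrized coupling (10). The exponent for a prescribed dwell time remains open, as does the case of leaders with both constant and oscillating modes.
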